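# A Maximum Principle for Interval Optimal Control Problems with Inexact Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear control systems whose initial state, disturbances and measurement errors are only known to lie in intervals. The control is a causal function of the measurements, the terminal cost is interval-valued, and state inequality constraints must hold in every scenario. The dynamics, outputs and constraints are continuously differentiable in the state, and the cost is locally Lipschitz. A maximum principle of Fritz John type is proved for minimax strategies, with any closed set of measurement times, and for weak LU-solutions, with finitely many. No regularity of the strategy is required. The multiplier is a probability measure on relaxed extremals. Under it, the control minimizes the conditional mean of the Hamiltonian, and a measure attached to the measurements has conditional mean zero. For minimax problems without state constraints, the principle is normal for almost every measurement tolerance and gives the derivative of the optimal value with respect to that tolerance. For linear-convex problems with finitely many measurements, the normal minimax conditions imply optimality against all Borel strategies.

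## 1 Introduction

An interval describes a quantity whose bounds are known and whose distribution is not. In control problems such quantities occur in the model, in the cost and in the instruments. The operator of a reservoir, for instance, knows the efficiency of a gate only within bounds, and reads the level from a gauge that has a tolerance. A release then does two things: it moves water, and it determines what later readings will reveal.

Villanueva and de Oliveira [21] obtained a multiplier rule for interval objectives under the lower–upper (LU) order, by adapting the Dubovitskii–Milyutin formalism [8]. They took reservoir regulation as their model application and pointed to continuous-time control as a next step. Control problems and games with interval objectives are also considered in [13, 20], with open-loop controls.

For uncertain dynamics, open-loop maximum principles were given by Warga [23], Vinter [22], Palladino [15] and Aquino et al. [1]. The multiplier in these works is a measure on the worst-case values of the uncertainty. The control does not react to measurements.

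Feedback from measurements with unknown errors has been treated mainly by dynamic programming, on a space of sets or of information states. See Bertsekas and Rhodes [5], James and Baras [10], and Kurzhanski and Varaiya [12]. The problem simplifies under the certainty equivalence principle of Başar and Bernhard [2], which requires a unique worst-case state. When the errors are random with a given law, maximum principles go back to Bensoussan [4].

We are not aware of a maximum principle for nonlinear systems with feedback from interval measurements. There are two obstacles. Optimal strategies may be discontinuous, so the closed loop cannot be linearized. Moreover, the set of scenarios compatible with a reading depends on the control.

The purpose of this work is to establish such a principle. Under assumptions (A1)–(A4) below, Theorem 3.1 associates with an optimal strategy a probability measure on relaxed extremals, with three properties.

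- Along each extremal, the disturbance satisfies a classical maximum or minimum condition. The measured intervals act as state constraints, with a signed measure $\mu$ as multiplier.
- The control minimizes the conditional mean, given the observed past, of the relevant endpoint of the interval Hamiltonian.
- Given the observed past, the present and future values of $\mu$ have mean zero.

The theorem covers minimax strategies for any closed set of measurement times, and weak LU-solutions for a finite set. In the minimax case, let $V(e)$ be the optimal value for the tolerance $e$ and let $\lambda$ be the cost multiplier. For almost every $e$ with $V(e)<\infty$, one can require $\mathbb E\|\mu\|=V'(e)\,\mathbb E\lambda$.

The proof reduces the problem to a finite-dimensional game and applies Clarke's calculus [7] to one move at a time. Several ingredients have precedents. Letting a relaxed disturbance depend on the value of the control is Warga's idea [23]. Auxiliary probabilities appear in deterministic games in Krasovskii's stochastic maximin [11], and in nonconvex Hamilton–Jacobi equations in the adjoint method [6, 9]. Deducing normality from almost everywhere differentiability of a monotone value function follows Clarke [7]. What is added here is the treatment of control-dependent information through $\mu$.

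Section 2 collects background material and poses the problem. The optimality conditions are proved in Sect. 3. Section 4 shows by examples that $\mu$ cannot be omitted and that exceptional tolerances exist. Section 5 contains final comments.

## 2 Preliminaries

This section fixes notation, recalls the results we need, and describes the problem.

### 2.1 Basic Definitions and Known Results

Intervals are written $A=[A^-,A^+]$, and $A<_{LU}B$ means $A^-<B^-$ and $A^+<B^+$. A box is a product of compact intervals. A sign $s\in\{+,-\}$ is identified with $\pm1$. We write $|\cdot|$ for the maximum norm of a vector, $\|y\|$ for the supremum norm of a function, and $\|\mu\|$ for the sum of the total variations of the components of a measure. The normal cone to a convex set $K$ is $N_K$, and $\partial$ is Clarke's generalized gradient.

**Proposition 2.1** (Clarke [7, Chap. 2]) *For locally Lipschitz functions on Euclidean spaces, the following hold.*

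(i) *$\partial\Phi(z)$ is the convex hull of the limits of gradients at points tending to $z$, and these points may be required to avoid any given null set. The map $\partial\Phi$ is locally bounded, has closed graph, and satisfies $\partial(-\Phi)=-\partial\Phi$.*

(ii) *If $z$ is a local minimizer of $\Phi$ on a closed convex set $K$, then $0\in\partial\Phi(z)+N_K(z)$.*

(iii) *The sum rule, the product rule and the chain rule with a $C^1$ inner map hold as inclusions. The generalized gradient of a finite maximum or minimum lies in the convex hull of those of the active functions.*

(iv) *For the maximum of a compactly indexed family with jointly continuous values and gradients, every generalized gradient is an average of active gradients.*

A vector $\vartheta$ is a Fréchet subgradient of $V$ at $z$ if $V(z)$ is finite and $V(z+a)\ge V(z)+\langle\vartheta,a\rangle+o(|a|)$.

**Proposition 2.2** (Rockafellar and Wets [16, Proposition 8.5]) *In that case there is a $C^1$ function $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=\vartheta$ and $V(z+a)\ge V(z)+\psi(a)$ for small $a$.*

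For a compact metric space $Z$, let $\mathcal R(Z)$ be the set of probability measures $\rho=\rho_t(dz)\,dt$ on $[0,1]\times Z$. We take $\rho_t$ to be the limit of the averages of $\rho$ over $[t-1/j,t]$, which exists for almost every $t$. A measurable function $z(\cdot)$ is identified with $\delta_{z(t)}\,dt$.

Products carry the sum metric. We set $d(\rho,\rho')=\sup\int\varphi\,d(\rho-\rho')$, the supremum being over 1-Lipschitz functions vanishing at a fixed point. On probability measures this is the Kantorovich distance. It is also defined for signed measures, and is bounded by a constant times $\|\rho-\rho'\|$.

**Proposition 2.3** (Warga [23, Chap. IV]) *The space $(\mathcal R(Z),d)$ is compact, and measurable functions are dense in it. The map $\rho\mapsto\int\varphi\,d\rho$ is continuous whenever $\varphi$ is bounded, measurable in $t$ and continuous in $z$.*

**Lemma 2.1** *Let $\pi\in\mathcal R(U\times W)$ have marginal $\rho\in\mathcal R(U)$, and let $\rho'\in\mathcal R(U)$. Then some $\pi'\in\mathcal R(U\times W)$ with marginal $\rho'$ satisfies $d(\pi,\pi')\le d(\rho,\rho')$.*

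*Proof* Glue $\pi$ to an optimal coupling of $\rho$ and $\rho'$ along their common marginal [19, Chap. 1], and leave the coordinate $w$ unchanged. □

### 2.2 The Interval Optimal Control Problem

We consider
$$
\begin{aligned}
\text{minimize }\ & G(x(1))=[g^-(x(1)),g^+(x(1))]\\
\text{subject to }\ & \dot x(t)=f(t,x(t),u(t),w(t)),\quad u(t)\in U,\\
& h_j(t,x(t))\le0,\quad t\in S_j,\ j=1,\dots,q.
\end{aligned}\tag{IOCP}
$$
The initial state $x(0)\in X_0\subset\mathbb R^n$ and the measurable disturbance $w(t)\in W$ are unknown. Unknown constant parameters can be included in the state. At each time $t$ in a set $\mathcal T\subset[0,1]$, the controller receives a reading $y(t)\in\mathbb R^m$ with
$$
c_i(t,x(t))\in[y_i(t)-e,\ y_i(t)+e],\qquad i=1,\dots,m.\tag{1}
$$
The number $e>0$ is the *tolerance*. The following assumptions hold throughout.

(A1) $U$ is a compact metric space, normalized to have diameter at most 1. The sets $W$ and $X_0$ are boxes.

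(A2) $f$ is measurable in $t$ and differentiable in $x$. Both $f$ and $f_x$ are continuous in $(x,u,w)$, and $f_x$ and $f(t,0,u,w)$ are bounded.

(A3) $c$ and $h$ are of class $C^1$. The sets $\mathcal T$ and $S_j$ are closed in $[0,1]$, and $\mathcal T\ne\emptyset$.

(A4) $g^-\le g^+$ are locally Lipschitz.

Each $(x_0,\pi)\in X_0\times\mathcal R(U\times W)$ determines a relaxed trajectory through $\dot x=\int f\,d\pi_t$, $x(0)=x_0$. By Proposition 2.3 and Gronwall's inequality, it depends continuously on $(x_0,\pi)$. We fix a common Lipschitz constant $L>0$ for the functions $t\mapsto c(t,x(t))$.

**Definition 2.1** A *signal* is a bounded function $y:\mathcal T\to\mathbb R^m$. A *strategy* is a map $\beta$ from signals to measurable controls such that, for every $t$,
$$
y=y'\text{ on }\mathcal T\cap[0,t)\quad\Longrightarrow\quad\beta(y)=\beta(y')\text{ a.e. on }[0,t].
$$
A *scenario* of $\beta$ is a triple $(y,x_0,w)$ whose trajectory under $u=\beta(y)$ satisfies (1) on $\mathcal T$. The strategy is *feasible* if all its scenarios satisfy the state constraints. Its cost is the interval
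$$
J_e(\beta)=\big[\inf g^-(x(1)),\ \sup g^+(x(1))\big],
$$
where the infimum and supremum are over its scenarios.

Scenarios always exist: sample the output with a step smaller than $e/L$ and hold each value until the next sample.

**Definition 2.2** Let $V(e)$ be the infimum of $J_e^+$ over the feasible strategies. A feasible strategy $\beta$ is

(i) a *minimax solution* if $J_e^+(\beta)=V(e)$;

(ii) a *weak LU-solution* if no feasible $\beta'$ satisfies $J_e(\beta')<_{LU}J_e(\beta)$.

Increasing $e$ adds scenarios, so $V$ is nondecreasing. It is therefore differentiable at almost every point where it is finite.

When $\mathcal T$ is finite, a *best case* of $\beta$ is a limit $(y^*,x_0^*,\pi^*)$ of triples $(y,x_0,(\beta(y),w))$ coming from scenarios, whose trajectory satisfies $g^-(x^*(1))=J_e^-(\beta)$. Best cases exist by compactness.

## 3 Necessary Optimality Conditions

Fix a feasible strategy $\beta$ and write $J_e(\beta)=[J^-,J^+]$. The distance to its graph is
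$$
D(y,\rho)=\inf_{y'}\{\|y-y'\|+d(\rho,\beta(y'))\}.
$$
The interval Hamiltonian is
$$
[H^-,H^+](t,x,p,u)=\{\langle p,f(t,x,u,w)\rangle:w\in W\}.
$$

A *candidate* is a tuple $\omega=(s,y,\pi,x,\lambda,\zeta,\nu,\mu,p)$ of the following kind:

- $s$ is a sign and $y$ is a continuous signal;
- $\pi\in\mathcal R(U\times W)$, and $x$ is a trajectory of $\pi$ with $x(0)\in X_0$;
- $\lambda\ge0$ and $\zeta\in\lambda\,\partial g^s(x(1))$;
- each $\nu_j$ is a nonnegative measure on $S_j$, $\mu$ is an $\mathbb R^m$-valued measure on $\mathcal T$, and $\lambda+\|\nu\|+\|\mu\|\le1$;
- with all derivatives evaluated along $x$,
$$
p(t)=\zeta+\int_t^1\!\!\int f_x^\top p(\tau)\,d\pi_\tau\,d\tau+\int_{[t,1]}h_x^\top d\nu+\int_{[t,1]}c_x^\top d\mu.\tag{2}
$$

We always write $\rho$ for the marginal of $\pi$ in $\mathcal R(U)$, and $H(t,u)$ for $H^s(t,x(t),p(t),u)$.

Give $x$ and $y$ the uniform topology, the measures the weak\* topology, and $p$ the $L^1$ topology. By (2), the functions $p$ are uniformly bounded and have uniformly bounded variation. Equation (2) passes to the limit for almost every $t$. Hence, by Helly's theorem, the candidates with $y$ in a fixed compact set of continuous signals form a compact metrizable space. On it, $p(0)$ is continuous by (2), and so is the map
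$$
\omega\mapsto\big(t\mapsto\langle p(t),f(t,x(t),\cdot,\cdot)\rangle\big)\in L^1\big([0,1];C(U\times W)\big).\tag{3}
$$

**Definition 3.1** A candidate is an *extremal* of $\beta$, called *upper* if $s=+$ and *lower* if $s=-$, when:

(E1) $D(y,\rho)=0$, and (1) holds on $\mathcal T$;

(E2) $\lambda+\|\nu\|+\|\mu\|=1$;

(E3) $\lambda\,(g^s(x(1))-J^s)=0$, each $h_j(t,x(t))$ vanishes $\nu_j$-a.e., and
$$
s\int\langle y(t)-c(t,x(t)),d\mu(t)\rangle=e\|\mu\|;
$$

(E4) $\langle p(t),f(t,x(t),u,w)\rangle=H(t,u)$ for $\pi$-a.e. $(t,u,w)$, and $s\,p(0)\in N_{X_0}(x(0))$;

(E5) if $s=-$, then $\nu=0$; if $s=+$, then either $g^+(x(1))\ge J^+$, or $h_j(t,x(t))\ge0$ for some $j$ and some $t\in S_j$.

On an upper extremal, (E3) says that the positive part of $\mu_i$ lives where $c_i$ is at the lower end of the measured interval. The negative part lives where $c_i$ is at the upper end.

Two cases will be treated together.

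**Case I.** $\beta$ is a minimax solution. A Fréchet subgradient $\vartheta$ of $V$ at $e$ may also be given.

**Case II.** $\mathcal T$ is finite, $\beta$ is a weak LU-solution, and a best case $(y^*,x_0^*,\pi^*)$ is given.

If $\vartheta$ is given, use Proposition 2.2 to choose $\psi$ and $0<a_0<\min\{1,e\}$ with $V(e+a)\ge V(e)+\psi(a)$ for $|a|\le a_0$. Otherwise put $a_0=0$ and $\psi=0$.

### Characterization of Alternating Minima and Maxima

The next lemma iterates the usual estimate for the generalized gradient of a marginal function.

**Lemma 3.1** *Let $\Phi(z,v_1,\dots,v_N)$ be locally Lipschitz on a Euclidean space, and let $K_1,\dots,K_N$ be nonempty compact convex sets. Put*
$$
M(z)=\operatorname*{opt}_{v_1\in K_1}\cdots\operatorname*{opt}_{v_N\in K_N}\Phi(z,v),
$$
*where the $i$-th operation is a maximum if $\sigma_i=1$ and a minimum if $\sigma_i=-1$. Given $z^*\in\partial M(z)$, there are a finitely supported probability on $K_1\times\dots\times K_N$ and vectors $\xi(v)=(\xi_0,\dots,\xi_N)\in\partial\Phi(z,v)$ such that, on the support,*
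$$
\Phi(z,v)=M(z),\qquad\mathbb E\xi_0=z^*,\qquad\sigma_i\,\mathbb E[\xi_i\mid v_1,\dots,v_i]\in N_{K_i}(v_i).
$$

*Proof* Let $N=1$. After a change of sign we may assume that the operation is a minimum. Let $C(z)$ consist of those $\xi_0$ for which there are a minimizer $v$ and a vector $\xi_1\in-N_{K_1}(v)$ with $(\xi_0,\xi_1)\in\partial\Phi(z,v)$. The map $C$ has closed graph.

Suppose $M$ is differentiable at $z$. Take a minimizer $v$, and a $C^1$ function $\varphi$ touching $M$ from below at $z$. Then $(z,v)$ locally minimizes $\Phi(z',v')-\varphi(z')$ subject to $v'\in K_1$. By Proposition 2.1(ii), $\nabla M(z)\in C(z)$.

Proposition 2.1(i) now gives $\partial M(z)\subset\operatorname{co}C(z)$ for every $z$. Terms of a convex combination that have the same $v$ can be merged, because $\partial\Phi(z,v)$ and $N_{K_1}(v)$ are convex. This settles $N=1$.

For general $N$, let $M'(z,v_1)$ be the result of the last $N-1$ operations. The case $N=1$ gives a law for $v_1$ and, at each of its atoms, an element of $\partial M'(z,v_1)$. Apply the induction hypothesis to that element, with $(z,v_1)$ as parameter, and use the result as the conditional law of $(v_2,\dots,v_N)$. □

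### Reduction to a Finite-Dimensional Game

Fix $\epsilon\in(0,1)$ and put $\kappa=\epsilon^2/4$. Choose $0<\eta\le\kappa/10$ so that $L\eta\le\kappa/2$ and the following holds.

(P) If two relaxed trajectories have the same initial point and $d(\pi,\pi')\le5\eta$, then their values of $g^\pm(x(1))$, $c(t,x(t))$ and $h(t,x(t))$ differ by at most $\kappa/2$.

In Case II we also take $\eta$ smaller than all gaps of $\mathcal T$.

Let $t_1=\min\mathcal T$ and $t_{k+1}=\min(\mathcal T\cap[t_k+\eta,1])$, as long as this set is nonempty. This gives $t_1<\dots<t_K$. The *stages* are
$$
I_0=[0,t_1),\qquad I_k=[t_k,t_{k+1})\quad(1\le k<K),\qquad I_K=[t_K,1].
$$
Every $t\in\mathcal T\cap I_k$ satisfies $t-t_k<\eta$. Divide the stages of positive length into intervals $I$, called *cells*, of length $0<|I|\le\eta$. Choose finite $\eta$-nets $U'\subset U$ and $W'\subset W$.

A *discrete control* $\rho$ assigns to each cell a probability vector $\rho_I$ on $U'$ whose entries are at least $\eta/\#U'$. Its part in stage $k$ is denoted by $\rho_k$. A *discrete disturbance* $b$ assigns a probability vector $b_{I,u}$ on $W'$ to each cell $I$ and each $u\in U'$. Together they define $\pi\in\mathcal R(U\times W)$ through $\pi_I(u,w)=\rho_I(u)b_{I,u}(w)$. A control $u$ and a discrete control $\rho$ *match* if $d(u,\rho)\le3\eta$.

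**Lemma 3.2** *Every control has a matching discrete control, and conversely. Both can be constructed cell by cell. If $u$ and $\rho$ match, then for every disturbance $w$ there is a discrete disturbance $b$ with $d((u,w),\rho b)\le5\eta$, and conversely.*

*Proof* Given $u$, move its values to nearest points of $U'$ and take their distribution on each cell. Then mix in the uniform distribution with weight $\eta$. Each of the three steps costs at most $\eta$. Given $\rho$, split each cell into intervals of lengths $|I|\rho_I(u)$.

Given $w$, Lemma 2.1 changes the marginal of $(u,w)$ to $\rho$ at cost at most $3\eta$. Projecting onto $W'$ and averaging over cells costs at most $2\eta$, and produces a measure of the form $\rho b$. Given $b$, change the marginal of $\rho b$ to $u$, and approximate the resulting relaxed disturbance using Proposition 2.3. □

Let $Y=[-R,R]^m$, where $R-e-2$ is a bound for $|c|$ along relaxed trajectories. To readings $y_1,\dots,y_K$ we associate filtered readings $\tilde y_k$. In Case II, $\tilde y_k=y_k$. In Case I, $\tilde y_1=y_1$, and $\tilde y_{k+1}$ is the componentwise projection of $y_{k+1}$ onto
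$$
\tilde y_k+L(t_{k+1}-t_k)[-1,1]^m.
$$
The filter is causal, is 1-Lipschitz for the maximum norm, and preserves $Y$. For any relaxed trajectory, with $c_k=c(t_k,x(t_k))$, it satisfies
$$
\max_k|\tilde y_k-c_k|\le\max_k|y_k-c_k|.\tag{4}
$$
Indeed, in Case I each component of $\tilde y_{k+1}$ lies between the corresponding components of $y_{k+1}$ and $\tilde y_k+c_{k+1}-c_k$, so (4) follows by induction. Let $\hat y$ be the signal equal to $\tilde y_k$ on $\mathcal T\cap I_k$.

For the trajectory $x$ of $(x_0,\pi)$, where $\pi=\rho b$, define
$$
\begin{aligned}
\Psi_a(x)&=\max\Big\{g^+(x(1))-J^+-\psi(a),\ \max_j\max_{t\in S_j}h_j(t,x(t))\Big\},\\
\phi^+&=\min\big\{\Psi_a(x),\ e+a-\max_k|y_k-c_k|\big\},\\
\phi^-&=\max\big\{g^-(x(1))-J^-,\ \max_k|y_k-c_k|-e\big\}.
\end{aligned}
$$
Let $D^+$ be the value of $D$ at $\hat y$ and the marginal of $\pi$. In Case II, let $D^-=\|\hat y-y^*\|+|x_0-x_0^*|+d(\pi,\pi^*)$. The payoffs are
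$$
\Phi^s=\phi^s+\delta\,(D^s+|a|-\epsilon),\qquad\delta\in[0,\epsilon],\quad|a|\le a_0.\tag{5}
$$
These formulas make sense for arbitrary real arrays, and $x$ is a $C^1$ function of $x_0$ and the array $\pi$. Thus $\Phi^s$ is locally Lipschitz.

The moves are made in the order
$$
\rho_0,\ y_1,\ \rho_1,\ \dots,\ y_K,\ \rho_K,\ (x_0,b).
$$
The minimizer chooses the $\rho_k$. The maximizer chooses the $y_k\in Y$ and the last move, with $x_0\in X_0$.

Let $z$ consist of $\delta$, $a$ and *nominal* values for all the $\rho_k$ and $y_k$. It ranges over a product $Z$ of compact convex sets. For $1\le l\le K+1$, let $M_l(z)$ be the value of the game with payoff $\Phi^+$ in which all moves up to and including $\rho_{l-1}$ are frozen at their nominal values. In Case II, let $M_0(z)$ be the minimum of $\Phi^-$ over $(x_0,b)$, with all other moves frozen. Set
$$
M=M_1\ \text{ in Case I},\qquad M=\max\{M_0,M_1,\dots,M_{K+1}\}\ \text{ in Case II}.
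$$

**Lemma 3.3** (i) *If $z\in Z$ has $\delta=0$, then $M(z)\ge-\kappa$.* (ii) *Some $z\in Z$ satisfies $M(z)\le-2\kappa$.*

*Proof* (i) Suppose that $\delta=0$ and $M(z)<-\kappa$. We construct a strategy $\beta'$. Given a signal $y$, let $y_k$ be the projection of $y(t_k)$ onto $Y$.

In Case I, use the nominal $\rho_0$ and then optimal moves in the game $M_1$. In Case II, use the nominal controls as long as the readings are nominal. If the first different reading is $y_l$, continue with optimal moves in $M_l$. In both cases $\phi^+\le M(z)$ for every last move. Let $\beta'(y)$ be the matching control, constructed cell by cell.

Consider a scenario of $\beta'$ with tolerance $e+a$ and trajectory $x$. Its readings belong to $Y$. Lemma 3.2 and (P) give a discrete trajectory $x'$ for which the second entry of $\phi^+$ is at least $-\kappa/2$. Hence $\Psi_a(x')<-\kappa$, and so $\Psi_a(x)<-\kappa/2$.

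Thus $\beta'$ is feasible for the tolerance $e+a$, and $J^+_{e+a}(\beta')<J^++\psi(a)$. In Case I this contradicts $V(e+a)\ge V(e)+\psi(a)$.

In Case II we have $a=0$ and also $M_0(z)<-\kappa$. By Lemma 3.2 and (P), the nominal signal belongs to a scenario of $\beta'$ with $g^-(x(1))<J^-$. Therefore $J_e(\beta')<_{LU}J_e(\beta)$, again a contradiction.

(ii) Take $\delta=\epsilon$ and $a=0$. Let the minimizer answer the readings with the discrete control matching $\beta(\hat y)$. This is legitimate, since $\rho_k$ then depends only on $y_1,\dots,y_k$. It gives $D^+\le3\eta\le\kappa$.

Suppose that a last move has a trajectory $x'$ for which the second entry of $\phi^+$ exceeds $\kappa$. Let $x$ be the corresponding trajectory under $\beta(\hat y)$. By (4) and (P),
$$
|\hat y(t)-c(t,x(t))|<e-\kappa+L\eta+\kappa/2\le e,\qquad t\in\mathcal T.
$$
So $x$ comes from a scenario of $\beta$. This gives $\Psi_0(x)\le0$ and $\Psi_0(x')\le\kappa/2$. Consequently $\phi^+\le\kappa$ for every last move.

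As nominal controls, take the above answers to the nominal readings. In Case I the nominal readings are arbitrary. In Case II take them from a scenario of $\beta$ that is within $\kappa/2$ of the given best case and has $g^-(x(1))\le J^-+\kappa/2$. Lemma 3.2 then provides a last move with $\phi^-\le\kappa$ and $D^-\le\kappa$. Altogether,
$$
M(z)\le\kappa+\epsilon(\kappa-\epsilon)\le-2\kappa.\qquad\square
$$

### Characterization of the Discrete Multipliers

Below, $O(\epsilon)$ and $o(1)$ refer to $\epsilon\to0$ and are uniform over the probability space.

**Proposition 3.1** *For small $\epsilon$ there is a finite probability space carrying random moves, a random sign $s$, and random multipliers $\lambda,\zeta,\nu,\mu,p$ as in the definition of a candidate. Here $\mu=\sum_k\mu_k\delta_{t_k}$, and $s=+$ in Case I. They have the following properties.*

(a) *$\mathbb ED^s\le\epsilon$ and $\lambda+\|\nu\|+\|\mu\|=1$. If $s=-$, then $\nu=0$. If $s=+$, then $\Psi_0(x)\ge-O(\epsilon)$. Moreover,*
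$$
\max_k|y_k-c_k|\le e+O(\epsilon),\qquad s\sum_k\langle y_k-c_k,\mu_k\rangle=e\|\mu\|+O(\epsilon),
$$
$$
\lambda\,|g^s(x(1))-J^s|+\sum_j\int|h_j|\,d\nu_j=O(\epsilon).
$$

(b) *$s\langle p(0),x'-x_0\rangle\le O(\epsilon)$ for all $x'\in X_0$, and $\int(H-\langle p,f\rangle)\,d\pi=o(1)$.*

(c) *If $\rho'$ is a random discrete control and each $\rho_k'$ is a function of the moves up to and including $\rho_k$, then $\mathbb E\int H\,d(\rho'-\rho)\ge-o(1)$.*

(d) *If each $\chi_k\in[-1,1]^m$ is a function of the moves up to and including $y_k$, then $|\mathbb E\sum_k\langle\chi_k,\mu_k\rangle|\le\epsilon$.*

(e) *If $\vartheta$ is given, then $\mathbb E\|\mu\|=\vartheta\,\mathbb E\lambda+o(1)$.*

*Proof* Let $z$ minimize $M$ on $Z$. The second term of (5) is at least $-\epsilon^2$. Lemma 3.3 therefore shows that
$$
\delta>0,\qquad-\kappa-\epsilon^2\le M(z)<0.
$$

By Proposition 2.1, a convex combination of elements of the active sets $\partial M_l(z)$ belongs to $-N_Z(z)$. Choose $l$ at random with these weights, and apply Lemma 3.1 to the corresponding element. Put $s=-$ if $l=0$, and $s=+$ otherwise. We obtain random moves and a random $\xi\in\partial\Phi^s$, with $\Phi^s=M(z)$ at every atom. Since $D^s$ is bounded independently of $\epsilon$, it follows that $\phi^s=O(\epsilon)$.

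The $\delta$-component of $\xi$ is $D^s+|a|-\epsilon$. Its mean is nonpositive because $\delta>0$. Hence
$$
\mathbb ED^s+|a|\le\epsilon.
$$
Together with $\phi^s=O(\epsilon)$, this gives the bounds on $\max_k|y_k-c_k|$ and $\Psi_0$ in (a). In particular, every $y_k$ is interior to $Y$.

For $\rho'$ and $\chi_k$ as in (c) and (d), we have
$$
\mathbb E\langle\xi_{\rho_k},\rho_k'-\rho_k\rangle\ge0,\qquad\mathbb E\langle\xi_{y_k},\chi_k\rangle=0.\tag{6}
$$
To see this, split each expectation according to whether the move is free or frozen. For each $l$ in which it is free, apply Lemma 3.1. On the event that it is frozen, all earlier moves are frozen too, so $\rho_k'$ or $\chi_k$ is constant there. The contribution of this event is covered by the corresponding component of the inclusion in $-N_Z(z)$.

We now compute $\xi$ by Proposition 2.1(iii),(iv). Let $\lambda$ be the weight of the cost, $\zeta$ its weighted generalized gradient, and $\nu$ the weights of the state constraints. Define the $i$-th component of $\mu_k$ as the weight of the $i$-th measurement at $t_k$, multiplied by $s\operatorname{sgn}(y_k-c_k)_i$.

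Every function with positive weight has the value $\phi^s=O(\epsilon)$. In particular, a measurement with positive weight satisfies $|(y_k-c_k)_i|=e+O(\epsilon)>0$. The weights sum to one. This proves the rest of (a).

Define $p$ by (2). If $\Delta x$ solves the linearized equation for the variations $\Delta x_0$ and $\Delta\pi$, integration by parts gives
$$
\langle\zeta,\Delta x(1)\rangle+\int\langle h_x\Delta x,d\nu\rangle+\int\langle c_x\Delta x,d\mu\rangle=\langle p(0),\Delta x_0\rangle+\int\langle p,f\rangle\,d\Delta\pi.\tag{7}
$$
The function $D^s$ is 1-Lipschitz in the readings and in $x_0$. It is also Lipschitz in $\pi$ for the total variation norm, with a constant independent of $\epsilon$. Since $\delta\le\epsilon$, we obtain
$$
\xi_{x_0}=p(0)+O(\epsilon),\qquad\sum_{k,i}|(\xi_{y_k}+\mu_k)_i|\le\epsilon,\tag{8}
$$
$$
\xi_b(I,u,w)=\rho_I(u)Q_I(u,w),\qquad\xi_\rho(I,u)=\sum_wb_{I,u}(w)Q_I(u,w),
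$$
where
$$
Q_I(u,w)=\int_I\langle p(t),f(t,x(t),u,w)\rangle\,dt+O(\epsilon)|I|.
$$
Relations (6) and (8) give (d).

For the last move, Lemma 3.1 says that $s(\xi_{x_0},\xi_b)$ is a normal vector at every atom. This gives the first part of (b). Since $\rho_I(u)>0$, it also gives
$$
s\,\xi_\rho(I,u)=\max_{w\in W'}s\,Q_I(u,w)\qquad\text{for every }u\in U'.
$$

The functions (3) form a compact subset of $L^1([0,1];C(U\times W))$. Their $L^1$ distances to their cell averages therefore tend to zero uniformly as $\eta\to0$. So do the integrals of their moduli of continuity in $(u,w)$, evaluated at $\eta$. Hence
$$
\sum_I\max_{u\in U'}\Big|\xi_\rho(I,u)-\int_IH(t,u)\,dt\Big|=o(1).\tag{9}
$$
Now (6) and (9) give (c). The second part of (b) follows from (9) and
$$
\int\langle p,f\rangle\,d\pi=\sum_{I,u}\rho_I(u)\xi_\rho(I,u)+O(\epsilon).
$$

Finally, if $\vartheta$ is given, then $|a|\le\epsilon<a_0$ for small $\epsilon$. Thus
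$$
0=\mathbb E\xi_a=\mathbb E\|\mu\|-\psi'(a)\,\mathbb E\lambda+O(\epsilon),
$$
which proves (e). □

### The Maximum Principle

On the space of candidates, let $\mathcal F_t$ be the $\sigma$-algebra generated by the restrictions of $y$ and $\rho$ to times in $[0,t]$. It records what the controller has read and done.

**Theorem 3.1** (Necessary optimality conditions for (IOCP)) *Assume (A1)–(A4). Suppose that $\beta$ is a minimax solution (Case I), or that $\mathcal T$ is finite and $\beta$ is a weak LU-solution with a given best case (Case II). Then there is a probability measure $\mathbb P$, supported on a compact set of extremals of $\beta$, that satisfies the following conditions.*

(i) *Minimum condition: for almost every $t$ and every $v\in U$,*
$$
\mathbb E\Big[\int_UH^s(t,x(t),p(t),u)\,\rho_t(du)\ \Big|\ \mathcal F_t\Big]\le\mathbb E\big[H^s(t,x(t),p(t),v)\mid\mathcal F_t\big]\quad\text{a.s.}
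$$

(ii) *Balance condition: for every $t$ and every Borel set $B\subset[t,1]$,*
$$
\mathbb E[\mu(B)\mid\mathcal F_t]=0\quad\text{a.s.}
$$

(iii) *In Case I, almost all extremals are upper. In Case II, almost all lower extremals have $(y,x(0),\pi)=(y^*,x_0^*,\pi^*)$.*

(iv) *In Case I, for any Fréchet subgradient $\vartheta$ of $V$ at $e$, the measure can be chosen so that*
$$
\mathbb E\|\mu\|=\vartheta\,\mathbb E\lambda.
$$

*Proof* Take the random objects of Proposition 3.1. In Case I, let $\bar y$ be the restriction to $\mathcal T$ of the piecewise linear interpolation of the $\tilde y_k$, held constant after $t_K$. It is $L$-Lipschitz, is bounded by $R$, and satisfies $\|\bar y-\hat y\|\le L\eta$. In Case II, let $\bar y=\hat y$.

The random candidates $(s,\bar y,\pi,x,\lambda,\zeta,\nu,\mu,p)$ lie in a compact metrizable space independent of $\epsilon$. Along a sequence $\epsilon\to0$, their laws converge weakly to a probability $\mathbb P$.

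*The measure is carried by extremals.* By (a), (b) and (4), the limit satisfies almost surely (iii), (E1), (E5), the first two conditions of (E3), and the second condition of (E4). For lower extremals, $D(y,\rho)=0$ holds because a best case is a limit of scenarios.

The function $s\int(H-\langle p,f\rangle)\,d\pi$ is continuous in $\omega$, has a nonnegative integrand, and has mean zero by (b). This gives the first condition of (E4).

Next consider the continuous function
$$
\Lambda(\omega)=e(1-\lambda-\|\nu\|)-s\int\langle y-c,d\mu\rangle.
$$
Apply (d) with $\chi_k=(y_k-\tilde y_k)/(2R)$, and recall that $s=+$ in Case I while $\tilde y_k=y_k$ in Case II. Together with (a), this shows that $\mathbb E\Lambda=0$ under $\mathbb P$. By (E1),
$$
\Lambda\ge e(1-\lambda-\|\nu\|-\|\mu\|)\ge0.
$$
Both inequalities are therefore equalities almost surely. This proves (E2) and the last condition of (E3).

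All these conditions were obtained as the vanishing of continuous functions, so they hold on the whole support. Since $\|\mu\|=1-\lambda-\|\nu\|$ both before and after the limit, (e) gives (iv).

*Test functions.* A *test at time $t'$* is a Lipschitz function $\chi$, with values in $[0,1]$, of finitely many quantities of two kinds:

- values $y(\tau)$ with $\tau\in\mathcal T\cap[0,t']$;
- integrals $\int\varphi\,d\rho$, where $\varphi$ is continuous and vanishes for $t\ge t'$.

The indicator of any event in $\mathcal F_{t'}$ is an $L^1(\mathbb P)$ limit of such tests. Replacing $\bar y$ by $\hat y$ changes a fixed test by $o(1)$.

For $t>0$, the $\sigma$-algebras $\mathcal F_{t'}$ with $t'<t$ generate $\mathcal F_t$, unless $t$ is a point of $\mathcal T$ isolated from the left. There are only countably many such points.

*Proof of* (i). Fix $t'<t''$, a point $v\in U$ and a test $\chi$ at time $t'$. Let $\rho^v$ be the discrete control that Lemma 3.2 associates with the constant $v$. Put $\rho'=(1-\chi)\rho+\chi\rho^v$ on the cells contained in $[t',t'']$, with $\chi$ evaluated at $(\hat y,\rho)$. Put $\rho'=\rho$ on the other cells.

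If a cell of stage $k$ lies in $[t',t'']$, then $t'$ precedes the end of that stage. So $\chi$ depends only on the moves up to and including $\rho_k$, and (c) applies. In the limit,
$$
\mathbb E\Big[\chi\int_{t'}^{t''}\Delta_v(t)\,dt\Big]\ge0,\qquad\Delta_v(t)=H(t,v)-\int H(t,u)\,\rho_t(du).
$$
Since $t'$, $t''$ and $\chi$ are arbitrary, each $A\in\mathcal F_{t'}$ satisfies $\mathbb E[1_A\Delta_v(t)]\ge0$ for almost every $t>t'$.

Let $t'$ run through the rationals, $A$ through a countable algebra generating $\mathcal F_{t'}$, and $v$ through a countable dense set. We obtain $\mathbb E[\Delta_v(t)\mid\mathcal F_t]\ge0$ outside a single null set of times. Continuity extends this to every $v$.

*Proof of* (ii). Fix a test $\chi$ at time $t'$, and a continuous $\varphi:\mathcal T\to[-1,1]^m$ vanishing on $\mathcal T\cap[0,t')$. The vectors $\chi_k=\chi(\hat y,\rho)\varphi(t_k)$ are admissible in (d). In the limit,
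$$
\mathbb E\Big[\chi\int\langle\varphi,d\mu\rangle\Big]=0.
$$
Thus, for $A\in\mathcal F_{t'}$, the measure $B\mapsto\mathbb E[1_A\mu(B)]$ vanishes outside the closure of $\mathcal T\cap[0,t')$.

If $t$ is not in the closure of $\mathcal T\cap[0,t)$, take $t'=t$. Otherwise use all $t'<t$, whose $\sigma$-algebras generate $\mathcal F_t$. In both situations (ii) follows. □

Since $\rho_t$ is $\mathcal F_t$-measurable, (i) says that the control is concentrated on the minimizers of the conditional mean of the Hamiltonian.

*Remark 3.1* Suppose that $G$ has a continuous gH-gradient $\nabla_{gH}G$ in the sense of [18], regarded as a box. Wherever both $g^\pm$ are differentiable, their gradients belong to that box. Proposition 2.1(i) then gives $\zeta\in\lambda\,\nabla_{gH}G(x(1))$, which is the form used in [21].

*Remark 3.2* If $V(e)$ is finite but not attained, the conclusions of Case I still hold with $J^+=V(e)$, except for the condition $D(y,\rho)=0$. It suffices to put $D^+=0$ and to use a feasible $\kappa/2$-optimal strategy in Lemma 3.3(ii), where the bound $\phi^+\le\kappa$ remains valid.

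**Corollary 3.1** *Assume (A1)–(A4) and that there are no state constraints. For almost every $e>0$, every minimax solution satisfies Theorem 3.1 with*
$$
\mathbb E\lambda=\frac1{1+V'(e)}>0,\qquad V'(e)=\frac{\mathbb E\|\mu\|}{\mathbb E\lambda}.
$$

*Proof* The function $V$ is finite and nondecreasing. At its points of differentiability, combine (iv) with (E2). □

The next result shows that, when $\mu$ does not vanish, the controller faces at least two different critical states. It is a dynamic analogue of the indistinguishable pairs of optimal recovery [14].

**Corollary 3.2** *Let $\mathbb P$ be as in Case I, with $\mathbb E\|\mu\|>0$. Then there are $t\in\mathcal T$, an index $i$ and two extremals in the support of $\mathbb P$ that have the same readings and controls up to time $t$, and whose outputs $c_i(t,x(t))$ are the two endpoints $y_i(t)\pm e$.*

*Proof* Choose $i$ with $\mathbb E\|\mu_i\|>0$. Integrating the positive and negative parts of $\mu_i$ against $\mathbb P$ gives two measures on pairs $(\omega,t)$. By (ii), they agree on the sets $A\times(\mathcal T\cap[t,1])$ with $A\in\mathcal F_t$. These sets are closed under intersection and include the whole space. So both measures are nonzero, and they agree on the generated $\sigma$-algebra.

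The history map
$$
(\omega,t)\mapsto\big(t,\ y(\min\{\cdot,t\}),\ \rho|_{[0,t]}\big)
$$
is continuous. It is measurable for that $\sigma$-algebra, as one sees by replacing $t\in I_k$ with $t_k$ and letting $\eta\to0$. Hence the two measures have the same image under it.

By (E3), they are carried by the compact sets on which $c_i=y_i-e$ and $c_i=y_i+e$, respectively. The images of these sets must therefore intersect. □

In particular, if $X_0$ and $W$ are singletons and $\beta$ is an optimal open-loop control, then $\mu=0$. Taking expectations gives the classical maximum principle with state inequality constraints.

We finish with a converse. For finite $\mathcal T$, call a strategy *Borel* if its value at time $t$ is a Borel function of $t$ and the readings received so far.

**Theorem 3.2** *Assume (A1)–(A4) and that $\mathcal T$ is finite. Suppose that*
$$
f=F_1(t)x+F_2(t)w+f_0(t,u),\qquad c=C(t)x,
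$$
*and that $g^+$ and all $h_j(t,\cdot)$ are convex. Let $\beta$ be feasible, and let $\mathbb P$ be a probability on its upper extremals that satisfies (i), (ii) and $\mathbb E\lambda>0$. Then $J_e^+(\beta')\ge J_e^+(\beta)$ for every feasible Borel strategy $\beta'$.*

*Proof* For each extremal, run $\beta'$ with the same initial state, the same errors $y(t)-C(t)x(t)$, and the disturbance $\int w\,d\pi_t\in W$. This gives a scenario of $\beta'$, with trajectory $x'$ and control $u'$. The difference $\Delta x=x'-x$ solves
$$
\Delta\dot x=F_1\Delta x+f_0(t,u')-\int f_0\,d\rho_t,\qquad\Delta x(0)=0.
$$
The new readings are $y+C\Delta x$. By induction over the measurement times, $u'(t)$ and $\Delta x(t)$ are $\mathcal F_t$-measurable. This is the argument behind the purified outputs of [3].

By integration by parts, the left side of (7) equals
$$
\int_0^1\Big(H(t,u'(t))-\int H(t,u)\,\rho_t(du)\Big)dt.
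$$
Its mean is nonnegative by (i), after approximating $u'(t)$ by simple $\mathcal F_t$-measurable functions. The term of (7) containing $\mu$ has mean zero by (ii). Convexity, (E3) and the feasibility of $\beta'$ give
$$
\langle\zeta,\Delta x(1)\rangle\le\lambda\,(J_e^+(\beta')-J^+),\qquad\int\langle h_x\Delta x,d\nu\rangle\le0.
$$
Hence $(J_e^+(\beta')-J^+)\,\mathbb E\lambda\ge0$. □

## 4 Examples and Possible Applications

We first consider a reservoir whose gate has an unknown efficiency $\theta\in[1,3]$. The state is $(\theta,z,r)$, where $z$ is the released volume and $r$ is a charge for opening the gate early:
$$
\dot\theta=0,\qquad\dot z=\theta u,\qquad\dot r=1_{[0,1/2)}(t)\,u,\qquad z(0)=r(0)=0,\qquad u\in[0,2].
$$
The volume $z$ is measured once, at $t=1/2$, with tolerance $0<e<1/16$. The cost is $g^\pm=|z-1|+r$. Put $\alpha=\int_0^{1/2}u\,dt$ and $\gamma=\int_0^1u\,dt$.

If the reading confines $\theta$ to $[\theta_1,\theta_2]$, the worst final error is at least $(\theta_2-\theta_1)/(\theta_2+\theta_1)$. Equality holds for $\gamma=2/(\theta_1+\theta_2)$.

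If $\alpha<e$, one reading leaves all of $[1,3]$ possible, so the worst cost is at least $1/2$. If $\alpha\ge e$, the least favorable interval is $[1,1+2e/\alpha]$, which gives the bound $\alpha+e/(\alpha+e)$. Minimizing over $\alpha$, we find
$$
\alpha=\sqrt e-e,\qquad V(e)=2\sqrt e-e.
$$
This value is attained by using $u=2\alpha$ before the reading and $u=2(\gamma-\alpha)$ after it. For impossible readings we set $\gamma=1/2$. All these control values lie in a compact subset of $(0,2)$.

To exhibit the multipliers, take the reading $y=\alpha+e$ and the two efficiencies $\theta_1=1$ and $\theta_2=1+2e/\alpha$. Then $\gamma=\alpha/(\alpha+e)$. Up to a common normalizing factor, let the pairs $(\lambda,\mu)$, multiplied by their probabilities, be
$$
(\theta_2,\ \gamma/\alpha)\quad\text{for }\theta_1,\qquad(1,\ -\gamma/\alpha)\quad\text{for }\theta_2.
$$
Conditions (E3) and (ii) hold. The $\theta$-component of $p(0)$ is $\lambda\gamma\operatorname{sgn}(z(1)-1)+\mu\alpha$. It is negative for $\theta_1$ and zero for $\theta_2$, as (E4) requires.

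After the reading, the coefficient of $u$ in the mean Hamiltonian is $-\theta_2\theta_1+\theta_2=0$. Before the reading, it is
$$
1+\theta_2-\frac\gamma\alpha(\theta_2-\theta_1)=\frac2\gamma-\frac{2e\gamma}{\alpha^2}.
$$
This vanishes exactly when $(\alpha+e)^2=e$, so (i) recovers the optimal test release. Moreover,
$$
\frac{\mathbb E\|\mu\|}{\mathbb E\lambda}=\frac{\gamma^2}{\alpha}=\frac1{\sqrt e}-1=V'(e).
$$

No multiplier with $\mu=0$ exists for this strategy. If one did, then $\lambda=1$ and $p_z$ would be constant in time. Because the controls are interior, (i) would give $\mathbb E[p_z\theta]=0$ after the reading and $\mathbb E[p_z\theta]+1=0$ before it. The early release is made only to gain information, and $\mu$ is the term that accounts for this.

The second example shows that "almost every" cannot be removed from Corollary 3.1. Let
$$
\dot\theta=0,\qquad\theta\in[-4,4],\qquad\dot z=u\in[-4,4],\qquad z(0)=0,
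$$
with $g^\pm=|z-\theta|$, $\mathcal T=\{0\}$ and $e=1$. The output is an odd $C^1$ function $c(\theta)$ such that $c(\theta)=\theta$ on $[0,1]$, $c(3)=1$, and $c>1$ elsewhere on $(1,4]$.

The reading $0$ is compatible with exactly the set $[-1,1]\cup\{-3,3\}$, so $V(1)\ge3$. A positive reading forces $\theta\in(-1,4]$, and a negative one forces $\theta\in[-4,1)$. Hence $\beta(y)\equiv\frac32\operatorname{sgn}y$ is a minimax solution, with $J^+=3$.

An upper extremal with $\lambda>0$ must satisfy $|z(1)-\theta|=3$. By (E1), this forces $y=0$, $z(1)=0$ and $\theta=\pm3$. Since $c'(\pm3)=0$, the $\theta$-component of $p(0)$ is then $\pm\lambda$, which contradicts (E4). Thus every upper extremal has $\lambda=0$ at this tolerance.

## 5 Conclusion

We proved a maximum principle for feedback from interval measurements. It applies to minimax solutions with any closed set of measurement times, and to weak LU-solutions with finitely many. The problem contains no probabilities, yet optimality produces one as a multiplier. The effect of the control on future information enters the adjoint equation through a measure with conditional mean zero. For minimax problems without state constraints, its mean mass relative to the cost multiplier equals $V'(e)$ at almost every tolerance.

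Three questions are left open: the LU principle with infinitely many measurement times, a normality criterion for weak LU-solutions, and equality constraints on the state. It would also be of interest to treat dynamics written with the generalized Hukuhara derivative [17].
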